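# A SHORT PROOF OF THE UNIFORM CONVERGENCE RATES OF DECONVOLUTION ESTIMATORS FROM REPEATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the uniform convergence rates that Kurisu and Otsu (2022a) obtained for the deconvolution estimators of Li and Vuong (1998) and Comte and Kappus (2015). The model has two measurements with i.i.d. mean-zero errors independent of the signal, and characteristic functions that have no zeros and are ordinary or super smooth. The original proof rests on a maximal inequality derived from bracketing entropy. We show instead that one random integral controls the relative errors of all the characteristic function estimators, and we bound its mean by the variance formula for a sample average. The argument treats both estimators and all four smoothness combinations at once, and needs only second moments. Under the original conditions on the kernel and the tuning parameters, it yields all the original rates, with smaller stochastic terms and no logarithmic factor.

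## 1. Introduction

This paper revisits the estimation of the densities of a latent variable and of its measurement error from two noisy measurements. Li and Vuong (1998, hereafter LV) turned the identity of Kotlarski (1967) into an estimator for this problem, and derived uniform rates under bounded support. Comte and Kappus (2015, hereafter CK) regularized the estimator and bounded its $L_2$ risk. Uniform rates are needed when such estimators serve as a first stage, as in Li (2002) and Krasnokutskaya (2011).

Bonhomme and Robin (2010) allowed unbounded support at the cost of exponential moments. Kurisu and Otsu (2022a, hereafter KO) reduced the requirement to $2+\eta$ moments for some $\eta>0$, and obtained faster rates for both the LV and CK estimators. Their main tool is a multivariate extension of a maximal inequality of Neumann and Reiss (2009), which they prove by a bracketing argument.

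We prove KO's main result, their Theorems 1–5, without empirical process theory. Two observations make this possible. First, the estimator is the exponential of an integral. The supremum of an indefinite integral is at most the integral of the absolute integrand, and the mean of the latter involves only pointwise moments. Second, the one quantity that does need uniform control is the empirical characteristic function in the denominator, and its error is an indefinite integral too. This gives a crude bound of order $T/\sqrt n$ on $[-T,T]$. The crude bound suffices because the target rate already contains the factor $T$.

Several ingredients come from earlier work. Writing the estimator as the true characteristic function times $e^{\Delta}$, and splitting the density error into a stochastic term and a bias, are as in KO. Bounding moments of an integrated error is in the spirit of CK's $L_2$ analysis. Bounding a function by the integral of its derivative is the standard one-dimensional Sobolev inequality. Our contribution is to show that these devices alone give the whole theorem.

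Two later papers sharpen KO's rates. Kurisu and Otsu (2022b) derive asymptotic linear representations through Gaussian approximations. Chen and Zhang (2024) obtain faster rates for the LV estimator under KO's assumptions and propose new estimators. Our aim is a simpler proof, and we claim no priority for improving the rates.[^1]

Section 2 states the results. Remarks follow in Section 2.1, and the inequality behind the results is in Section 2.2. Section 3 notes two extensions and the limits of the method. The appendices contain the proofs, which use no result from the papers above.

[^1]: We have consulted only the abstracts of these two papers and part of the supplement to the second. Our detailed comparisons are therefore with KO.

## 2. Main result

We observe $n$ independent copies $(Y_{j,1},Y_{j,2})$ of
$$
Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .
$$
Write $\varphi_X$ and $\varphi_\epsilon$ for the characteristic functions of the signal and the error.

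**Assumption M.** *The variables $X,\epsilon_1,\epsilon_2$ are independent. Both errors are distributed as a variable $\epsilon$ with $E[\epsilon]=0$. Neither $\varphi_X$ nor $\varphi_\epsilon$ has a real zero, and $\sigma^2=E[Y_1^2]<\infty$.*

KO assume in addition square integrable densities and $E|Y_1|^{2+\eta}<\infty$. Since $X=E[Y_1|X]$, Assumption M gives $E[X^2]\le\sigma^2$, and hence $|\varphi_X'|\le\sigma$. Define
$$
\psi_0(u)=E[e^{\mathrm iuY_2}],\qquad \psi_k(u)=E[\mathrm iY_ke^{\mathrm iuY_2}]\quad(k=1,2),
$$
and let $\hat\psi_0,\hat\psi_1,\hat\psi_2$ be the corresponding sample averages. Independence and $E[\epsilon_1]=0$ give $\psi_0=\varphi_X\varphi_\epsilon$ and $\psi_1=\varphi_X'\varphi_\epsilon$. With $g=\varphi_X'/\varphi_X$, we therefore have Kotlarski's identity
$$
\psi_1=g\psi_0,\qquad \varphi_X(u)=\exp\int_0^u g(v)\,dv. \tag{1}
$$
The second equality holds because $\varphi_X(u)\exp(-\int_0^ug)$ has derivative zero and equals one at the origin.

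The LV estimators are
$$
\hat\varphi_X(u)=\exp\int_0^u\frac{\hat\psi_1(v)}{\hat\psi_0(v)}\,dv,\qquad \hat\varphi_\epsilon=\frac{\hat\psi_0}{\hat\varphi_X}.
$$
The CK estimators $\tilde\varphi_X$ and $\tilde\varphi_\epsilon$ are defined by
$$
\tilde\psi_0=\frac{\hat\psi_0}{\min\{1,\sqrt n|\hat\psi_0|\}},\qquad
\tilde\varphi_X^{mod}(u)=\exp\int_0^u\frac{\hat\psi_1(v)}{\tilde\psi_0(v)}\,dv,
$$
$$
\tilde\varphi_X=\frac{\tilde\varphi_X^{mod}}{\max\{1,|\tilde\varphi_X^{mod}|\}},\qquad
\bar\varphi_X=\frac{\tilde\varphi_X}{\min\{1,\sqrt n|\tilde\varphi_X|\}},\qquad
\tilde\varphi_\epsilon=\frac{\hat\psi_0}{\bar\varphi_X}.
$$
Where a formula is undefined, any value may be assigned. Throughout, $a\in\{X,\epsilon\}$, and $(\check\varphi_X,\check\varphi_\epsilon)$ stands for either the LV pair or the CK pair. Given a kernel $K$ with Fourier transform $\varphi_K(u)=\int e^{\mathrm iux}K(x)\,dx$ and a bandwidth $h=h_n\to0$, the density estimators are
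$$
\check f_a(x)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm iux}\check\varphi_a(u)\varphi_K(hu)\,du .
$$

The first result needs no smoothness condition. Let
$$
m(T)=\min_{|u|\le T}|\psi_0(u)|>0,\qquad r_n(T)=\frac1{\sqrt n\,m(T)}\int_{-T}^T(1+|g(v)|)\,dv .
$$

**Theorem 1.** *[Relative error] Let Assumption M hold, and let $T_n\ge1$ satisfy $r_n(T_n)\to0$. Then, for the LV and CK estimators and for $a=X,\epsilon$,*
$$
\sup_{|u|\le T_n}\left|\frac{\check\varphi_a(u)}{\varphi_a(u)}-1\right|=O_p(r_n(T_n)).
$$

Explicit rates follow under KO's conditions on the kernel and the tails. The tail conditions are imposed on $X$ and $\epsilon$ separately.

**Assumption K.** *(i) $K$ is integrable, $\int K=1$, and $\varphi_K$ vanishes outside $[-1,1]$. For some positive even integer $p$, the integral $\int|x|^pK(x)\,dx$ exists as a finite Lebesgue integral, and $\int x^\ell K(x)\,dx=0$ for $1\le\ell<p$. (ii) $p\ge\max\{\beta_X,\beta_\epsilon\}$. (iii) $\varphi_K=1$ on $[-c,c]$ for some $c\in(0,1]$.*

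**Assumption OS** (ordinary smooth). *There are $\beta_a>1$ and $c_a,C_a,\omega_a>0$ such that*
$$
c_a\le\lambda_a(|u|)\,|\varphi_a(u)|\le C_a\quad\text{for }|u|\ge\omega_a, \tag{2}
$$
*where $\lambda_a(T)=T^{\beta_a}$.*

**Assumption SS** (super smooth). *There are $\beta_a\in\mathbb R$ and $c_a,C_a,\omega_a,\rho_a,\mu_a>0$ such that (2) holds with $\lambda_a(T)=T^{-\beta_a}\exp(T^{\rho_a}/\mu_a)$.*

In either case $\varphi_a$ is integrable, so $a$ has a continuous density, which we denote by $f_a$. Define
$$
\mathcal D_n^{\varphi,a}=\sup_{|u|\le T_n}|\check\varphi_a(u)-\varphi_a(u)|,\qquad
\mathcal D_n^{f,a}=\sup_{x\in\mathbb R}|\check f_a(x)-f_a(x)|.
$$
KO take the second supremum over $|x|\le h^{-1}$ only. Let $\kappa_T=T\lambda_X(T)^2\lambda_\epsilon(T)$, and for $q\ge1$ let
$$
\varsigma^a_{h,q}=\begin{cases}h^{\beta_a-1}&\text{if $a$ satisfies OS},\\[2pt] h^{\rho_a/q-\beta_a-1}\exp(-c^{\rho_a}h^{-\rho_a}/\mu_a)&\text{if $a$ satisfies SS}.\end{cases}
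$$

**Theorem 2.** *[OS or SS $f_X$ and OS or SS $f_\epsilon$] Let Assumption M hold, let each of $X$ and $\epsilon$ satisfy OS or SS, and let $T_n\ge1$. Then, for the LV and CK estimators and for $a=X,\epsilon$,*
$$
\mathcal D_n^{\varphi,a}=O_p(n^{-1/2}\kappa_{T_n})\quad\text{under }n^{-1/2}\kappa_{T_n}\to0. \tag{3}
$$
*Assume further K (i) and (iii). If both variables satisfy OS, K (i) and (ii) may be assumed instead. Then*
$$
\mathcal D_n^{f,a}=O_p(n^{-1/2}\kappa_{1/h}+\varsigma^a_{h,1})\quad\text{under }n^{-1/2}\kappa_{1/h}\to0. \tag{4}
$$

To recover KO's statements, put $\varrho_T=T\lambda_X(T)^2\lambda_\epsilon(T)^2\log T$. This is their rate function in each of the four cases:

| KO | $f_X$ | $f_\epsilon$ | $\varrho_T$ |
|---|---|---|---|
| Theorem 1 | OS | OS | $T^{2\beta_X+2\beta_\epsilon+1}\log T$ |
| Theorem 2 | SS | SS | $T^{-2\beta_X-2\beta_\epsilon+1}(\log T)\exp(2T^{\rho_X}/\mu_X+2T^{\rho_\epsilon}/\mu_\epsilon)$ |
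| Theorem 3 | OS | SS | $T^{2\beta_X-2\beta_\epsilon+1}(\log T)\exp(2T^{\rho_\epsilon}/\mu_\epsilon)$ |
| Theorem 4 | SS | OS | $T^{-2\beta_X+2\beta_\epsilon+1}(\log T)\exp(2T^{\rho_X}/\mu_X)$ |

These four theorems concern the LV estimator. KO's Theorem 5 asserts the same rates for the CK estimator.

**Corollary 1.** *[KO, Theorems 1–5] Let Assumption M hold, let each of $X$ and $\epsilon$ satisfy OS or SS, and let $\liminf_nT_n>1$. Then, for the LV and CK estimators,*
$$
\begin{aligned}
\mathcal D_n^{\varphi,X}&=O_p(n^{-1/2}\varrho_{T_n})&&\text{under }n^{-1/2}\varrho_{T_n}\to0,\\
\mathcal D_n^{\varphi,\epsilon}&=O_p(n^{-1/2}\lambda_X(T_n)\varrho_{T_n})&&\text{under }n^{-1/2}\lambda_X(T_n)\varrho_{T_n}\to0.
\end{aligned}
$$
*If the kernel conditions of Theorem 2 also hold, then for every fixed $q\ge1$,*
$$
\begin{aligned}
\mathcal D_n^{f,X}&=O_p(n^{-1/2}h^{-1}\varrho_{1/h}+\varsigma^X_{h,q})&&\text{under }n^{-1/2}\varrho_{1/h}\to0,\\
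\mathcal D_n^{f,\epsilon}&=O_p(n^{-1/2}h^{-1}\lambda_X(1/h)\varrho_{1/h}+\varsigma^\epsilon_{h,q})&&\text{under }n^{-1/2}\lambda_X(1/h)\varrho_{1/h}\to0.
\end{aligned}
$$

The condition $\liminf_nT_n>1$ is implicit in KO, whose rates vanish at $T_n=1$ because of the factor $\log T_n$. Theorem 1 is proved in Appendix A. Theorem 2 and Corollary 1 are proved in Appendix B.

### 2.1. Remarks on Theorems 1–2

**Remark 1** (Comparison with KO's proof). KO take suprema of the empirical errors first and integrate afterwards. This order calls for their maximal inequality (their Lemma 1), which rests on a bracketing construction and van der Vaart (1998, Corollary 19.35). Five further lemmas then treat the numerator and the denominator in the four cases. We integrate first, and need none of these six lemmas. The only probabilistic tools left are the variance of a sample average and Markov's inequality.

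**Remark 2** (Why relative errors help). Relative errors pass through the quotient $\hat\psi_0/\hat\varphi_X$ without loss, so $\epsilon$ needs no separate expansion and no extra factor $\lambda_X$. In the inversion formula they are weighted by the integrable function $|\varphi_a|$, so the factor $h^{-1}$ also disappears. For example, when both densities are ordinary smooth, KO's stochastic term for $f_\epsilon$ is $n^{-1/2}h^{-3\beta_X-2\beta_\epsilon-2}\log h^{-1}$. The one in (4) is $n^{-1/2}h^{-2\beta_X-\beta_\epsilon-1}$.

**Remark 3** (Sharper bounds on $g$). Appendix B uses only the crude estimate $|g|\le\sigma/|\varphi_X|$, and any better estimate can be inserted in (8) there. If $g$ is bounded, as for a Laplace signal, Theorem 2 thus holds with $T\lambda_X(T)\lambda_\epsilon(T)$ in place of $\kappa_T$.

Under the assumptions of Theorem 2 alone, the argument for Landau's (1913) inequality gives an improvement. For large $u$ and any $s>0$, Taylor's formula, $|\varphi_X''|\le\sigma^2$ and (2) yield
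$$
|\varphi_X'(u)|\le\frac{|\varphi_X(u+s)|+|\varphi_X(u)|}{s}+\frac{\sigma^2s}2\le\frac{2C_X}{s\lambda_X(u)}+\frac{\sigma^2s}2 .
$$
Taking $s=\lambda_X(u)^{-1/2}$ gives $|g(u)|=O(\lambda_X(u)^{1/2})$. Since $|g|$ is even and continuous, Theorem 2 holds with $T\lambda_X(T)^{3/2}\lambda_\epsilon(T)$ in place of $\kappa_T$. Corollary 1 does not need this refinement.

### 2.2. A deterministic inequality for the relative errors

Let $R_k=\hat\psi_k-\psi_k$ for $k=0,1,2$, and define
$$
Z_n(T)=\frac1{m(T)}\int_{-T}^T\big(|g(v)R_0(v)|+|R_1(v)|+|R_2(v)|\big)\,dv .
$$
The last term of the integrand controls the denominator $\hat\psi_0$. The first two control the exponent of the estimator. The following lemma holds sample by sample and is proved in Appendix C.

**Lemma 1.** *Let Assumption M hold and let $T>0$. If $\sqrt n\,m(T)\ge3$ and $Z_n(T)\le1/2$, then the LV and CK estimators are well defined on $[-T,T]$, and*
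$$
\sup_{|u|\le T}\left|\frac{\check\varphi_a(u)}{\varphi_a(u)}-1\right|\le7Z_n(T)\qquad\text{for }a=X,\epsilon .
$$

## 3. Concluding remarks

KO's rates follow from one deterministic inequality and one expectation bound. This makes it easy to see where each assumption enters and what the method leaves open.

- **(i):** Independence across observations is used only in (5) below. Theorems 1 and 2 therefore hold for dependent, identically distributed pairs whenever $\sup_vE|R_k(v)|=O(n^{-1/2})$ for $k=0,1,2$.
- **(ii):** The errors need not share a distribution. Suppose that $X,\epsilon_1,\epsilon_2$ are independent, $E[\epsilon_1]=0$, both measurements have finite second moments, and $\varphi_X\varphi_{\epsilon_2}$ has no zeros. The proofs then apply unchanged with $\epsilon=\epsilon_2$ and $\sigma^2=\max_kE[Y_k^2]$.
- **(iii):** Our bounds hold in probability. They do not control the $L_2$ risk of the LV estimator, and we do not claim that the rates are optimal. We also do not reprove KO's maximal inequality, which has other uses.

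## Appendix A. Proof of Theorem 1

For each $v$, $R_k(v)$ is a centered average of $n$ i.i.d. variables. Their modulus is $1$ for $k=0$ and $|Y_{j,k}|$ for $k=1,2$. The variance formula and the Cauchy–Schwarz inequality give
$$
E|R_0(v)|\le n^{-1/2},\qquad E|R_k(v)|\le\sigma n^{-1/2}\quad(k=1,2). \tag{5}
$$
By Tonelli's theorem, $E[Z_n(T)]\le(1+2\sigma)r_n(T)$. Markov's inequality then gives
$$
Z_n(T_n)=O_p(r_n(T_n))=o_p(1).
$$
Also $\sqrt n\,m(T_n)\ge2T_n/r_n(T_n)\to\infty$. The conditions of Lemma 1 therefore hold with probability tending to one, and the theorem follows. $\square$

## Appendix B. Proof of Theorem 2 and Corollary 1

Here $C$ denotes a finite constant that depends only on the distributions and the kernel, and may change between occurrences.

### B.1. Proof for $\check\varphi_X$ and $\check\varphi_\epsilon$

Under OS or SS, $\lambda_a$ is positive and continuous on $[1,\infty)$, and increasing on $[t_a,\infty)$ for some $t_a\ge\max\{1,\omega_a\}$. In particular,
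$$
\inf_{T\ge1}\lambda_a(T)>0. \tag{6}
$$
The continuous function $1/|\varphi_a|$ is bounded on $[-t_a,t_a]$. For $t_a\le|u|\le T$, it is at most $\lambda_a(T)/c_a$ by (2). Together with (6), this gives
$$
\max_{|u|\le T}\frac1{|\varphi_a(u)|}\le C\lambda_a(T)\qquad\text{for }T\ge1. \tag{7}
$$
Since $\psi_0=\varphi_X\varphi_\epsilon$ and $1+|g|\le(1+\sigma)/|\varphi_X|$, we obtain
$$
r_n(T)\le Cn^{-1/2}\lambda_X(T)\lambda_\epsilon(T)\int_{-T}^T(1+|g(v)|)\,dv\le Cn^{-1/2}\kappa_T. \tag{8}
$$
Theorem 1 and $|\varphi_a|\le1$ now give (3).

### B.2. Proof for $\check f_X$ and $\check f_\epsilon$

The function $\varphi_K$ is bounded by $\|K\|_{L_1}$ and vanishes outside $[-1,1]$. By Fourier inversion,
$$
2\pi\mathcal D_n^{f,a}\le\|K\|_{L_1}\|\varphi_a\|_{L_1}\sup_{|u|\le1/h}\left|\frac{\check\varphi_a(u)}{\varphi_a(u)}-1\right|+B_a(h),
$$
where $B_a(h)=\int_{\mathbb R}|\varphi_a(u)|\,|\varphi_K(hu)-1|\,du$. The first term is $O_p(n^{-1/2}\kappa_{1/h})$ by Theorem 1 and (8). It remains to show that $B_a(h)=O(\varsigma^a_{h,1})$.

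Suppose that $a$ satisfies OS. Then $|\varphi_a(u)|\le C|u|^{-\beta_a}$ for all $u\ne0$. Moreover,
$$
|\varphi_K(t)-1|\le C\min\{1,|t|^{\beta_a}\}.
$$
Under K (iii), this holds because $\varphi_K$ is bounded and equals one near zero. Under K (i)–(ii), it holds because Taylor's formula gives $|\varphi_K(t)-1|\le C|t|^p$, and $p\ge\beta_a$. Substituting $t=hu$ yields
$$
B_a(h)\le Ch^{\beta_a-1}\int_{\mathbb R}\min\{|t|^{-\beta_a},1\}\,dt=O(h^{\beta_a-1}),
$$
since $\beta_a>1$.

Suppose that $a$ satisfies SS, so that K (iii) is in force. For any real $\beta$ and any $\rho,\mu>0$, l'Hôpital's rule gives
$$
\int_t^\infty u^{\beta}e^{-u^{\rho}/\mu}\,du\sim\frac\mu\rho\,t^{\beta+1-\rho}e^{-t^\rho/\mu}\qquad\text{as }t\to\infty .
$$
Hence, once $c/h\ge\omega_a$,
$$
B_a(h)\le C\int_{c/h}^\infty u^{\beta_a}e^{-u^{\rho_a}/\mu_a}\,du=O(\varsigma^a_{h,1}).
$$
This proves (4). $\square$

### B.3. Proof of Corollary 1

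We have $\varrho_T=\kappa_T\lambda_\epsilon(T)\log T$. By (6), $\kappa_T=O(\varrho_T)$ uniformly over $T\ge T_0$, for any fixed $T_0>1$. The additional factors $\lambda_X$ and $h^{-1}$ are bounded away from zero, and $\varsigma^a_{h,1}\le\varsigma^a_{h,q}$ for $h\le1\le q$. Thus each side condition in the corollary implies the corresponding one in Theorem 2, and each rate in the corollary is, up to a constant, at least the one in Theorem 2. $\square$

## Appendix C. Proof of Lemma 1

Write $m=m(T)$ and $Z=Z_n(T)$. All statements below are for $|u|\le T$.

*The denominator.* Since $R_0(0)=0$ and $R_0'=R_2$, we have $|R_0(u)|\le\int_{-T}^T|R_2|\le mZ$. Hence
$$
|\hat\psi_0/\psi_0-1|\le Z,\qquad|\hat\psi_0|\ge m/2. \tag{9}
$$

*The LV estimator.* By (1), $\hat\varphi_X=\varphi_Xe^{\Delta}$, where
$$
\Delta(u)=\int_0^u\left(\frac{\hat\psi_1}{\hat\psi_0}-g\right)dv=\int_0^u\frac{R_1-gR_0}{\hat\psi_0}\,dv .
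$$
By (9) and the definition of $Z$, $|\Delta|\le2Z\le1$.

*The CK estimator.* By (9), $\sqrt n|\hat\psi_0|\ge3/2$, so $\tilde\psi_0=\hat\psi_0$ and $\tilde\varphi_X^{mod}=\hat\varphi_X$. Therefore $\tilde\varphi_X=\varphi_Xe^{\Delta-L}$ with $L=\max\{0,\log|\hat\varphi_X|\}$. Because $|\varphi_X|\le1$, we have $0\le L\le\max\{0,\operatorname{Re}\Delta\}$, and so $|\Delta-L|\le|\Delta|\le1$. Since $|\varphi_X|\ge|\psi_0|\ge m$, it follows that $\sqrt n|\tilde\varphi_X|\ge3/e>1$. Hence $\bar\varphi_X=\tilde\varphi_X$.

*Conclusion.* Take $D=\Delta$ for the LV pair and $D=\Delta-L$ for the CK pair. In both cases,
$$
\frac{\check\varphi_X}{\varphi_X}=e^{D},\qquad\frac{\check\varphi_\epsilon}{\varphi_\epsilon}=\frac{\hat\psi_0}{\psi_0}\,e^{-D},\qquad|D|\le2Z\le1 .
$$
Since $|e^z-1|\le2|z|$ for $|z|\le1$, we get $|e^{\pm D}-1|\le4Z$, which settles $a=X$. For $a=\epsilon$, (9) gives
$$
\left|\frac{\check\varphi_\epsilon}{\varphi_\epsilon}-1\right|\le\left|\frac{\hat\psi_0}{\psi_0}-1\right||e^{-D}|+|e^{-D}-1|\le eZ+4Z\le7Z.\qquad\square
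$$
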